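# Nonparametric Instrumental Quantile Estimation: Exact Risk and Asymptotic Normality under a Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the exact asymptotic mean integrated square error (MISE) and the pointwise normal limit of a Tikhonov regularized estimator of a quantile structural effect, computed with a series first stage. The expansion of Chernozhukov, Gagliardini and Scaillet requires the MISE to vanish faster than the regularization parameter. We replace this requirement by a curvature condition and rate conditions on the tuning parameters. When the linearized operator is diagonal in the cosine basis, the curvature condition holds if the smoothness $s>1$ of the structural function exceeds a curvature order $q$. Under polynomial ill-posedness of degree $a$ one can always take $q\le a$, whereas the earlier requirement is $s>a+1$. Counterexamples show that the MISE threshold $q$ cannot be lowered for $1<q\le a$. In a severely ill-posed latent index design $q=3/2$, and, given identification, the MISE expansion covers arbitrarily slow polynomial rates as well as logarithmic rates.

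*Keywords and phrases:* Quantile Regression, Instrumental Variable, Tikhonov Regularization, Bahadur Representation, Curvature.

*JEL classification:* C13, C14, C26.

## 1 Introduction

This paper concerns the sampling behavior of regularized estimators of a function $\varphi_0$ satisfying
$$P[Y\le\varphi_0(X)\mid Z]=\tau, \tag{1}$$
where $X$ is endogenous and $Z$ is an instrument. Quantile structural effects in nonseparable models obey this restriction (Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007)). The equation is nonlinear and ill-posed, so it is not clear when an estimator behaves like its linearization.

Chernozhukov, Gagliardini and Scaillet (CGS, 2008) answer this question for a Tikhonov regularized (Q-TiR) estimator. They give a spectral formula $M_T(\lambda_T)$ for its MISE and a pointwise normal limit. Their bound on the nonlinear term is the squared estimation error divided by $\sqrt{\lambda_T}$, which leads to the requirement $M_T(\lambda_T)=o(\lambda_T)$. If the regularization bias is of order $\lambda^\delta$, this excludes every $\delta<1/2$.

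We absorb part of the nonlinear term into a change of variable and bound only what remains. This has three consequences.

First, we obtain a Bahadur representation, the MISE formula and the normal limit under a curvature condition and explicit rate conditions (Propositions 1 and 2). We assume neither $M_T=o(\lambda_T)$, nor a tangential cone condition, nor any regularity of the eigenfunctions.

Second, we verify the conditions in designs whose linearization is diagonal in the cosine basis (Propositions 3 and 4). The table shows when the MISE formula holds there, for suitable tuning parameters. The curvature order $q$ can always be taken at most $a$ in the first row. It is $3/2$ in our latent index example.

| Singular values | Coefficients of $\varphi_0$ | CGS require | Proposition 3 |
|---|---|---|---|
| $j^{-a}$, $a>1$ | $j^{-s-1/2}$, $s<2a+2$ | $s>a+1$ | $s>\max(1,q)$ |
| $e^{-\alpha j}$ | $e^{-2\alpha\delta j}$, $\delta<1$ | $\delta>1/2$ | $\delta>0$ |
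| $e^{-\alpha j}$ | $j^{-s-1/2}$ | not covered | $s>\max(1,q)$ |

Third, we show that in the first row the formula can fail whenever $1<s<q$ (Proposition 5).

We keep the form of the CGS criterion and the Sobolev penalty, but estimate the conditional moment by series least squares, as in Chen and Pouzo (2012). We make no claim for the kernel first stage or for a data driven $\lambda_T$.

The closest work is CGS and its published version, Gagliardini and Scaillet (2012), which allows higher order penalties and estimates the variance. Our comparisons refer to the 2008 text. Horowitz and Lee (2007), Chen and Pouzo (2012), Dunker et al. (2014) and Dunker (2018) give convergence rates, and Feng et al. (2026) bound the excess risk. These results do not identify the leading term of the MISE. Chen and Pouzo (2015) prove normality for slowly growing sieves with a negligible penalty. Chen et al. (2014) relate local identification to the balance between smoothness and ill-posedness.

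Several ideas come from other fields. O'Sullivan (1990) linearizes nonlinear regularization estimators. Our change of variable is an approximate, $\lambda$-dependent form of the one available under range invariance (Deuflhard, Engl and Scherzer (1998), Kaltenbacher (2022, 2024)). The split of curvature into tangential and normal parts follows Bates and Watts (1980), and our measure of smoothness is akin to an approximate source condition (Hein and Hofmann (2009)).

Section 2 introduces the curvature condition and Section 3 the estimator. Section 4 states the general results. Section 5 treats the diagonal designs and sharpness. Regularity conditions and proofs are in the Appendices.

## 2 Curvature in the endogenous quantile model

Let $X\in[0,1]$ and let $\|\cdot\|$ be the norm of $L^2[0,1]$. Fix an integer $l\ge1$. The function $\varphi_0$ lies in a subset $\Theta$ of the Sobolev space $H$ with norm $\|\varphi\|_H^2=\sum_{i=0}^l\|\nabla^i\varphi\|^2$. Let $L_Z$ be the Hilbert space with norm $\|\psi\|_Z^2=E[\psi(Z)^2]/(\tau(1-\tau))$.

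With $f$ the density of $(X,Y)$ given $Z$, write
$$F(h):=P[Y\le\varphi_0(X)+h(X)\mid Z=\cdot\,]-\tau=Ah+R(h),\qquad Ah:=\int_0^1f(x,\varphi_0(x)|\cdot)\,h(x)\,dx .$$
The operator $A:H\to L_Z$ is compact, with adjoint $A^*$. For $\|h\|_\infty\le\rho_0$, with $\rho_0$ as in Assumption A.1, the remainder $R(h)$ is an integral of elements of
$$\Gamma:=\{\nabla_yf(x,y|\cdot):x\in[0,1],\ |y-\varphi_0(x)|\le\rho_0\}\subset L_Z .$$

For $0<\lambda\le1$, let $\langle h,h'\rangle_\lambda:=\langle Ah,Ah'\rangle_Z+\lambda\langle h,h'\rangle_H$, with norm $|\cdot|_\lambda$. Set
$$G:=(\lambda+A^*A)^{-1}A^*,\qquad W:=I-AG=\lambda(\lambda+AA^*)^{-1},\qquad\mathcal B:=-\lambda(\lambda+A^*A)^{-1}\varphi_0,$$
and $\|\psi\|_W^2:=\langle\psi,W\psi\rangle_Z$. The function $\mathcal B$ is the regularization bias. We use four functions of $\lambda$:
$$\kappa:=\sup_{h\ne0}\frac{\|h\|}{|h|_\lambda},\qquad\omega:=|\mathcal B|_\lambda,$$
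$$\Lambda:=1+\sup_{\chi\in\Gamma}\big(\|G\chi\|+\kappa\|\chi\|_W\big),\qquad\eta:=\sup_{\chi\in\Gamma}|\langle A\mathcal B,\chi\rangle_Z| .$$
Here $\kappa$ measures ill-posedness, with $\kappa(1)\le\kappa(\lambda)\le\lambda^{-1/2}$, and $\omega$ measures smoothness. The curvature index $\Lambda$ measures how much the regularized inversion amplifies second derivatives. It takes the place of the factor $\lambda^{-1/2}$ in CGS. Finally, $\eta$ measures the interaction of curvature and bias.

**Assumption 1:** *$\Lambda\kappa\omega+\kappa^2\eta\to0$ as $\lambda\to0$.*

We always have $\Lambda\le C\kappa$, $\eta\le C\omega$ and $\lambda\kappa^2\to0$ (see Lemma A.1). If $\varphi_0$ is in the range of $A^*$, then $\omega\le C\lambda$, so this classical source condition implies Assumption 1. In the example of Section 5.2, $\Lambda$ grows at most logarithmically, and much rougher functions are allowed.

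## 3 The Q-TiR estimator

Let $\mathcal P_T\subset L_Z$ be a space of dimension $K=K_T$, with orthogonal projection $\Pi$. Let $\hat m(\varphi,\cdot)$ be the least squares fit of $1\{Y_t\le\varphi(X_t)\}-\tau$ on $\mathcal P_T$, and let $\lambda_T\to0$ be positive and deterministic.

**Definition 1:** *The estimator $\hat\varphi$ is any measurable element of $\Theta$ that minimizes*
$$L_T(\varphi):=Q_T(\varphi)+\lambda_T\|\varphi\|_H^2,\qquad Q_T(\varphi):=\frac1{T\tau(1-\tau)}\sum_{t=1}^T\hat m(\varphi,Z_t)^2,$$
*over $\Theta$ up to an error $T^{-2}$.*

The tolerance is needed because $Q_T$ is discontinuous. The sampling and approximation errors of the first stage are measured by
$$\zeta_T:=\sqrt{K/T}\,\log T,\qquad\varepsilon_T:=\lambda_T^{-1/2}\|(I-\Pi)A\|_{H\to L_Z}.$$
We require
$$\frac{\zeta_T^2}{\lambda_T}\,\bar\Lambda(\lambda_T)\to0,\qquad\text{where }\ \bar\Lambda(\lambda):=\sup_{\lambda\le\mu\le1}\mu\,\kappa(\mu)^2\Lambda(\mu)^2 . \tag{2}$$
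Since $\bar\Lambda(\lambda)=o(1/\lambda)$, it is always enough that $\zeta_T=O(\lambda_T)$. If $\bar\Lambda$ is bounded, (2) reduces to the usual consistency condition $\zeta_T^2/\lambda_T\to0$.

## 4 Asymptotic distribution of the Q-TiR estimator

### 4.1 Isolating the nonlinearity

Put $u(h):=h+GR(h)$. We show in Appendix 2 that, for every $\xi\in L_Z$,
$$\|F(h)-\xi\|_Z^2+\lambda\|\varphi_0+h\|_H^2=|u(h)-G\xi-\mathcal B|_\lambda^2+N_0(h)+\text{const}, \tag{3}$$
where
$$N_0(h):=\|R(h)\|_W^2+2\langle A\mathcal B-W\xi,R(h)\rangle_Z .$$
In the variable $u$, the first term is the criterion of the linearized problem. We can control $N_0$ when $\Lambda\|h\|$ is small. This neighborhood may shrink with $\lambda$, so consistency does not place $\hat\varphi$ inside it. Lemma A.2 does so by applying the decomposition at all scales $\mu\ge\lambda$.

### 4.2 Mean Integrated Square Error

From now on, functions of $\lambda$ are evaluated at $\lambda_T$ unless stated otherwise. Let $(\nu_j,\phi_j)$ be the eigenpairs of $A^*A$, with $\|\phi_j\|_H=1$. Define $v_x:=\sum_j\phi_j(x)\phi_j/(\lambda_T+\nu_j)$ and
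$$\mathcal V_T(x):=\frac1T\sum_{t=1}^TS_t\,(Av_x)(Z_t),\qquad S_t:=\frac{\tau-1\{Y_t\le\varphi_0(X_t)\}}{\tau(1-\tau)} .$$
This variable has mean zero and variance $\sigma_T^2(x)/T$, where $\sigma_T^2(x):=\sum_j\nu_j\phi_j(x)^2/(\lambda_T+\nu_j)^2$. The CGS formula is
$$M_T:=V_T+b^2,\qquad V_T:=\frac1T\sum_j\frac{\nu_j\|\phi_j\|^2}{(\lambda_T+\nu_j)^2},\qquad b:=\|\mathcal B\| .$$
The remainder is described by
$$r_T:=\kappa(\omega+\zeta_T),\qquad\theta_T:=\Lambda r_T+\kappa^2\eta,$$
$$e_T:=\varepsilon_Tr_T+(\kappa\zeta_Tr_T)^{2/3},\qquad J_T:=(\lambda_T\kappa^2)^{-1/(2l)} .$$

**Proposition 1:** *Let Assumptions 1 and A.1–A.4 and Condition (2) hold. Then $\theta_T\to0$ and $\hat\varphi-\varphi_0=\mathcal V_T+\mathcal B+\mathcal R_T$, where*
$$E\|\mathcal R_T\|^2=O(\theta_T^2M_T+e_T^2),\qquad\sup_xE[\mathcal R_T(x)^2]=O\big(J_T(\theta_T^2M_T+e_T^2)\big). \tag{4}$$
*If in addition $e_T^2=o(M_T)$, then*
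$$E\|\hat\varphi-\varphi_0\|^2=M_T\,(1+o(1)). \tag{5}$$

**Proof:** See Appendix 3.

The factor $\theta_T$ is the relative error due to nonlinearity. The term $e_T$ comes from the first stage. Its exponent $2/3$ reflects the unsmoothed indicator, as in Kim and Pollard (1990).

### 4.3 Asymptotic normality

**Proposition 2:** *Let Assumptions 1 and A.1–A.4 and Condition (2) hold. If $J_T(\theta_T^2M_T+e_T^2)=o(\sigma_T^2(x)/T)$ at a point $x$, then*
$$\frac{\sqrt T}{\sigma_T(x)}\big(\hat\varphi(x)-\varphi_0(x)-\mathcal B(x)\big)\xrightarrow{d}N(0,1). \tag{6}$$

**Proof:** See Appendix 3.

## 5 Mildly and severely ill-posed designs

The symbols $\lesssim$ and $\asymp$ denote bounds up to constants.

### 5.1 Diagonal designs

Let $l=1$, $p_0:=1$, $p_j(x):=\sqrt2\cos(\pi jx)$ and $w_j:=\|p_j\|_H^2=1+\pi^2j^2$. Write $\varphi_0=\sum_jd_jp_j$. We call the design *diagonal* if:

- $Ap_j=\varsigma_j\psi_j$, with $\varsigma_j>0$ and $(\psi_j)$ orthonormal in $L_Z$;
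- $\|(I-\Pi)A\|_{H\to L_Z}\lesssim\varsigma_K/K$.

For the sequences $\varsigma_j$ below, the second property holds if $\psi_0,\dots,\psi_{K-1}$ span $\mathcal P_T$.

The design has *curvature order* $q\ge0$ if, with $\chi_j:=\langle\chi,\psi_j\rangle_Z$,
$$\sum_{j<n}\frac{\chi_j^2}{\varsigma_j^2}+\frac1{\varsigma_n^2}\Big\|\chi-\sum_{j<n}\chi_j\psi_j\Big\|_Z^2\le Cn^{2q}\qquad\text{for all }n\ge1,\ \chi\in\Gamma. \tag{7}$$
If $\varsigma_j\asymp j^{-a}$, then (7) always holds with $q=a$. It holds with $q=a-m$ if the norm in (7) is $O(n^{-m})$ uniformly in $\chi$, for some $0<m<a$.

**Proposition 3:** *Consider a diagonal design of curvature order $q$ satisfying A.1, A.3 and A.4 (i)–(ii).*

*(i) Let $\varsigma_j\asymp j^{-a}$ with $a>1$ and $q\le a$. Let $|d_j|\lesssim j^{-s-1/2}$ with $\max(1,q)<s<2a+2$. Take*
$$\lambda_T\asymp T^{-(2a+2)/(2s+2a+1)},\qquad K\asymp T^{(1+k)/(2s+2a+1)}, \tag{8}$$
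*with $k>0$ small enough if $s\le a+2$, and $k=1$ otherwise. Then (5) holds and $M_T\asymp T^{-2s/(2s+2a+1)}$. If $\max(q+2/3,\,13/6)<s\le a+2$, the choice $k=1/3$ gives (5), and also (6) at every $x$.*

*(ii) Let $\varsigma_j\asymp e^{-\alpha j}$ with $\alpha>0$, $K\asymp(\log T)^2$, and $T^{-\gamma_2}\le\lambda_T\le T^{-\gamma_1}$ with $0<\gamma_1<\gamma_2<1$. If $|d_j|\asymp e^{-2\alpha\delta j}$ with $0<\delta<1$, then (5) holds. If also $b^2=O(V_T)$, then (6) holds at every $x$.*

*(iii) Let $\varsigma_j$, $K$ and $\lambda_T$ be as in (ii). If $|d_j|\asymp j^{-s-1/2}$ with $s>\max(1,q)$, then (5) holds and $M_T\asymp(\log T)^{-2s}$.*

**Proof:** See Appendix 4.

In (i), the CGS requirement $M_T=o(\lambda_T)$ amounts to $s>a+1$. In (ii), $b$ equals $\lambda_T^\delta$ up to logarithms. For every $\delta\in(0,1)$, the minimizer of $M_T$ is admissible and gives $M_T\asymp T^{-2\delta/(1+2\delta)}$. Proposition 4 of CGS needs $\delta>1/2$ and $T\lambda_T^2\to\infty$. It includes the endpoint $\delta=1$, which our statement does not.

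### 5.2 A latent index example

In the Gaussian example of CGS, a linear combination of regressor and error is, jointly with the instrument, independent of the error. The following design has the same structure and a bounded density.

Let $(X^*,Z)$ have density $1+\sum_{j\ge1}\varrho_jp_j(x^*)p_j(z)$ on $[0,1]^2$. Take either $\varrho_j=\varrho^j$ with $0<\varrho<1$, which gives an average of two Poisson kernels, or $\varrho_j=cj^{-a}$ with $a>2$ and $c>0$ small. Let $U$ be uniform on $[0,1]$ and independent of $(X^*,Z)$. For $0<|\rho|<1$, define $X\in[0,1]$ and $Y$ by
$$X^*=X+\rho(U-\tau)X(1-X),\qquad Y=\varphi_0(X)+U-\tau .$$
Let $\mathcal P_T$ be spanned by $p_0,\dots,p_{K-1}$, with $K\to\infty$.

**Proposition 4:** *This design is diagonal with $\varsigma_j\asymp\varrho_j$, has curvature order $3/2$, and satisfies A.1, A.2 and A.4 (i)–(ii). Assumption A.3 holds with $\Theta=H$ if $|\rho|\sum_jw_j|d_j|<\sqrt2$. Under Assumption 1, it also holds when $\Theta$ is a small enough sup-norm ball in $H$ around $\varphi_0$.*

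**Proof:** See Appendix 5.

Thus the smoothness needed for (5) does not grow with the degree of ill-posedness in this design.

### 5.3 Sharpness of the threshold

**Proposition 5:** *Let $1<s<q<a$, and choose $\lambda_T$ and $K$ as in (8) with $k>0$ small enough. There are two designs that satisfy every hypothesis of Proposition 3 (i) except $s>q$, with the following properties.*

*(a) In the first, $E\|\hat\varphi-\varphi_0\|^2=o(M_T)$, so (5) fails.*

*(b) In the second, $Y-\varphi_0(X)$ is independent of $Z$ and $\liminf_TE\|\mathcal R_T\|^2/M_T>0$.*

**Proof:** See Appendix 6.

A design of order $q<a$ also has order $a$. Hence the threshold $a$, which needs no information on curvature, cannot be lowered either. We do not settle the case $s=q$, and we do not claim that the conditions for (6) are sharp.

## Appendices

Constants do not depend on $T$, $\lambda$ or the sample, and statements involving $T$ are for $T$ large. We drop the subscript $T$ when convenient. Probabilities involving suprema are outer probabilities.

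### Appendix 1: List of regularity conditions

**A.1:** The observations $(X_t,Y_t,Z_t)\in[0,1]\times\mathbb R\times\mathbb R^{d_Z}$ are i.i.d. and satisfy (1). The density $f(x,y|z)$ is bounded. For some $\rho_0>0$, it is continuously differentiable in $y$ on $|y-\varphi_0(x)|\le\rho_0$, with a uniformly bounded derivative.

**A.2:** The operator $A$ is injective on $H$.

**A.3:** The set $\Theta$ is closed in $H$ under uniform convergence and contains an $H$-ball around $\varphi_0$. The function $\varphi_0$ is the only solution of (1) in $\Theta$ with $\|\varphi\|_H\le\|\varphi_0\|_H$.

**A.4:** (i) $\|\psi\|_\infty\le C\sqrt K\|\psi\|_Z$ on $\mathcal P_T$; (ii) $\Pi\psi\to\psi$ for every $\psi\in L_Z$; (iii) $K^4(\log T)^2=O(T)$; (iv) $\varepsilon_T\to0$.

Assumption A.3 only asks that $\varphi_0$ be the unique solution of minimal norm. Assumptions A.2 and A.4 (ii) imply $K\to\infty$.

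We have no counterpart of Assumption A.8 of CGS. That assumption requires $\inf_h\|Ah\|_Z/\|h\|>0$, which cannot hold as written because $\|Ap_j\|_Z\to0$. None of our proofs relies on their results.

### Appendix 2: Deterministic bounds

Define the norm $[h]:=\|h\|+\kappa\sqrt\lambda\,\|h\|_H$. It satisfies $[h]\le2\kappa|h|_\lambda$.

**Lemma A.1:** *Let A.1 and A.2 hold.*

*(i) For $h\in H$ and $\psi\in L_Z$,*
$$\|Ah+\psi\|_Z^2+\lambda\|h\|_H^2=|h+G\psi|_\lambda^2+\|\psi\|_W^2 .$$
*Moreover $|G\psi|_\lambda\le\|\psi\|_Z$, and $\|W\psi\|_Z$ and $\sqrt\lambda\|G\psi\|_H$ are both at most $\|\psi\|_W\le\|\psi\|_Z$.*

*(ii) Let $\|h\|_\infty,\|h'\|_\infty\le\rho_0$, $\Delta R:=R(h)-R(h')$ and $P:=\|h-h'\|(\|h\|+\|h'\|)$. Then*
$$[G\Delta R]\le\Lambda P,\qquad\kappa\|\Delta R\|_W\le\Lambda P,\qquad|\langle A\mathcal B,\Delta R\rangle_Z|\le\eta P .$$

*(iii) The function $\Lambda$ is continuous on $(0,1]$. As $\lambda\to0$, $\lambda\kappa^2\to0$ and $\omega^2/\lambda\to0$.*

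**Proof:** (i) Expand both sides using $\langle h,G\psi\rangle_\lambda=\langle Ah,\psi\rangle_Z$. The inequalities follow by taking $h=0$ and $h=-G\psi$.

(ii) We have
$$\Delta R=\int_0^1\int_{h'(x)}^{h(x)}\int_0^v\nabla_yf(x,\varphi_0(x)+v'|\cdot)\,dv'\,dv\,dx .$$
This integrates elements of $\Gamma$ against a signed measure of total variation at most $\int|h-h'|(|h|+|h'|)\le P$. So any continuous seminorm of $\Delta R$ is at most $P$ times its supremum over $\Gamma$. By (i), $[G\chi]\le\Lambda$ on $\Gamma$.

(iii) Continuity follows because $G$ and $W$ are norm continuous in $\lambda$, $\Gamma$ is bounded, $\kappa$ is nonincreasing and $\lambda\kappa^2$ is nondecreasing. If $\lambda\kappa^2\not\to0$, there are $h_n$ with $\|h_n\|_H=1$, $\inf_n\|h_n\|>0$ and $Ah_n\to0$. A weak limit point is nonzero by compact embedding, which contradicts A.2. Finally, $\omega^2/\lambda=\sum_j\frac{\lambda}{\lambda+\nu_j}\langle\varphi_0,\phi_j\rangle_H^2\to0$ by dominated convergence. ∎

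Write $F$, $R$ and $u$ for their values at $h$. Lemma A.1 (i) and the relation $\langle\mathcal B,h\rangle_\lambda=-\lambda\langle\varphi_0,h\rangle_H$ give
$$\begin{gathered}F=Au+WR,\qquad\|F\|_Z^2+\lambda\|h\|_H^2=|u|_\lambda^2+\|R\|_W^2,\\-\lambda\langle\varphi_0,h\rangle_H=\langle\mathcal B,u\rangle_\lambda-\langle A\mathcal B,R\rangle_Z .\end{gathered} \tag{9}$$
Since $\langle\xi,F\rangle_Z=\langle G\xi,u\rangle_\lambda+\langle W\xi,R\rangle_Z$, completing the square yields (3).

**Lemma A.2:** *Under Assumptions 1, A.1 and A.2, there are $c_0,C>0$ with the following property. Let $\lambda\le c_0$, and let $\beta\ge0$ satisfy $\beta^2\bar\Lambda(\lambda)\le c_0\lambda$. Let $\Pi$ be an orthogonal projection with $\|(I-\Pi)A\|\le\sqrt\lambda/2$. If $\|h\|_\infty\le c_0$ and*
$$\tfrac14\|\Pi F(h)\|_Z^2+\lambda\|\varphi_0+h\|_H^2-\lambda\|\varphi_0\|_H^2\le\beta^2, \tag{10}$$
*then $\|h\|+\kappa\|F(h)\|_Z\le C\kappa(\omega+\beta)$.*

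**Proof:** Choose $\mu_0\le1$ such that $\kappa^2\eta\le2^{-9}$ and $(\Lambda\kappa\omega)^2\le2^{-19}$ on $(0,\mu_0]$. Put $c_0:=\min\{\mu_0,\rho_0,2^{-19},1/(9\Lambda(\mu_0))\}$.

Take $\mu\in[\lambda,\mu_0]$, and evaluate $u$, $W$, $\kappa$, $\omega$, $\eta$ and $\Lambda$ at $\mu$. Multiplying (10) by $\mu/\lambda\ge1$, and using (9) and Lemma A.1 (ii), we get
$$\tfrac14\big(\|\Pi F\|_Z^2+\mu\|h\|_H^2\big)\le\mu\beta^2/\lambda+2\omega|u|_\mu+2\eta\|h\|^2 .$$
By (9), $\|(I-\Pi)F\|_Z\le|u|_\mu/2+\|R\|_W$. So the bracket on the left is at least $|u|_\mu^2/2-\|R\|_W^2$. With $2\omega|u|_\mu\le|u|_\mu^2/16+16\omega^2$, it follows that
$$|u|_\mu^2\le16\mu\beta^2/\lambda+256\omega^2+32\eta\|h\|^2+4\|R\|_W^2 .$$

Suppose that $\Lambda(\mu)\|h\|\le1/8$. Lemma A.1 (ii) gives $\|h\|\le2\|u\|\le2\kappa|u|_\mu$ and $\kappa\|R\|_W\le\|h\|/8$. The last two terms above then sum to at most $\|h\|^2/(8\kappa^2)\le|u|_\mu^2/2$. Hence
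$$\|h\|^2\le4\kappa^2|u|_\mu^2\le2^{11}\kappa^2\big(\mu\beta^2/\lambda+\omega^2\big). \tag{11}$$

We have $\Lambda(\mu_0)\|h\|<1/8$. If $\Lambda(\lambda)\|h\|>1/8$, continuity gives $\mu\in(\lambda,\mu_0)$ with $\Lambda(\mu)\|h\|=1/8$. Multiplying (11) by $\Lambda(\mu)^2$ then gives $2^{-6}\le2^{11}(2^{-19}+2^{-19})=2^{-7}$, a contradiction. So (11) holds at $\mu=\lambda$. The bound on $F$ follows from $\|F\|_Z\le|u|_\lambda+\|R\|_W$. ∎

### Appendix 3: Proof of Propositions 1 and 2

#### A.3.1 The first stage

Define $\hat g(h)\in\mathcal P_T$ and the operator $\hat\Sigma$ on $\mathcal P_T$ by
$$\langle\hat g(h),\psi\rangle_Z=\frac{\sum_t\psi(Z_t)\big(1\{Y_t\le(\varphi_0+h)(X_t)\}-\tau\big)}{T\tau(1-\tau)},\qquad\langle\hat\Sigma\psi,\psi'\rangle_Z=\frac{\sum_t\psi(Z_t)\psi'(Z_t)}{T\tau(1-\tau)} .$$
If $\hat\Sigma$ is invertible, then $Q_T(\varphi_0+h)=\langle\hat g(h),\hat\Sigma^{-1}\hat g(h)\rangle_Z$. Put $\xi:=-\hat g(0)$ and define the centered process $\mathcal E$ by
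$$\hat g(h)=\Pi F(h)-\xi+\mathcal E(h),\qquad\mathcal E(0)=0 .$$
Assumption A.4 (iii) gives $\sqrt K\zeta\lesssim\zeta^{2/3}\to0$.

We use two published results. First, an $H$-ball of radius $\rho$ has sup-norm entropy at most $C(\rho/\epsilon)^{1/l}$ at resolution $\epsilon$ (Birman and Solomjak (1967)).

The second is the bounded case of Theorem 5.11 in van de Geer (2000). Consider a class of functions with $L^2(P)$ norms at most $v$, and let the functions and their brackets be bounded by $B\ge v$. Let $\mathcal H$ be the $L^2(P)$ bracketing entropy. There is a universal constant $c$ such that, if
$$c\Big(v+\int_{z/(c\sqrt T)}^v\mathcal H(\epsilon)^{1/2}d\epsilon\Big)\le z\le\frac{\sqrt T\,v^2}B, \tag{12}$$
then the supremum of $\sqrt T|P_T-P|$ over the class exceeds $z$ with probability at most $c\exp(-z^2/(cv^2))$. Here $P_T$ is the empirical measure.

**Lemma A.3:** *Let A.1 and A.4 hold, with $K\to\infty$, and put $C_1:=2\|\varphi_0\|_H+2$. Let $\mathcal G_T\subset H$ be a deterministic set containing $0$, with sup-norm entropy at most $CK\log(2/\epsilon)$ for $\epsilon\le1$. There is an event $\Omega_T$ of probability $1-O(T^{-3})$ on which $\|\xi\|_Z\le2\zeta$, $\|\hat\Sigma-I\|\le2\sqrt K\zeta$, and*
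$$\|\mathcal E(g+h)-\mathcal E(g)\|_Z\lesssim\zeta\big(\|h\|+K^{-l}\|h\|_H+K\zeta^2\big)^{1/2} \tag{13}$$
*for all $g\in\mathcal G_T$ and $\|h\|_H\le C_1$.*

**Proof:** Up to a factor $2$, each norm is bounded by the maximum of the corresponding linear or quadratic form over a $1/4$-net of the unit sphere of $\mathcal P_T$. Such a net exists with at most $9^K$ points. Fix $\psi$ in it.

The variable $S_t\psi(Z_t)$ is centered, has variance $1$ and is $O(\sqrt K)$. The variable $\psi(Z_t)^2$ and its variance are $O(K)$. Bernstein's inequality gives deviations at most $\zeta$ and $\sqrt K\zeta$ for the two forms, except with probability $C\exp(-c'K\log^2T)$.

For (13), fix $r\in[C_3K\zeta^2,4C_1]$ and consider the functions
$$\psi(Z)\big(1\{Y\le(\varphi_0+g+h)(X)\}-1\{Y\le(\varphi_0+g)(X)\}\big)$$
with $g\in\mathcal G_T$ and $\|h\|+K^{-l}\|h\|_H\le r$. Since $f$ is bounded, we may take $v=C\sqrt r$ and $B=C\sqrt K$.

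If $g'$ and $h'$ are within $\epsilon^2$ of $g$ and $h$ in sup norm, the corresponding functions differ by at most
$$|\psi(Z)|\big(1\{|Y-(\varphi_0+g'+h')(X)|\le2\epsilon^2\}+1\{|Y-(\varphi_0+g')(X)|\le\epsilon^2\}\big).$$
This bound has $L^2(P)$ norm $O(\epsilon)$. Hence, for $1/T\le\epsilon\le v$,
$$\mathcal H(\epsilon)\lesssim K\log T+(K^lr/\epsilon^2)^{1/l}\lesssim K\log T+Kr/\epsilon^2 .$$
The integral of $\mathcal H^{1/2}$ over $[1/T,v]$ is therefore $O(\sqrt{Kr}\log T)$.

Take $z=C_2\sqrt{Kr}\log T$, for which $z/(c\sqrt T)\ge1/T$. The left inequality in (12) holds for $C_2$ large, and the right one then holds for $C_3$ large. So the supremum of $|P_T-P|$ is at most $C_2\zeta\sqrt r$, except with probability $C\exp(-c'K\log^2T)$. A union bound over the net and over $O(\log T)$ dyadic values of $r$ completes the proof. ∎

We also need a comparison of $K$ and $J_T$. The span of $p_0,\dots,p_K$ contains some $h\ne0$ with $\Pi Ah=0$. For this function, A.4 (iv) gives
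$$\|h\|\le\kappa|h|_\lambda\le\kappa\sqrt{2\lambda}\,\|h\|_H\lesssim\kappa\sqrt\lambda\,K^l\|h\| .$$
Thus $1\le J_T\lesssim K$. Combining this with the interpolation inequality $\|h\|_\infty\lesssim\|h\|^{1-1/(2l)}\|h\|_H^{1/(2l)}$, we get, for all $h\in H$,
$$\|h\|+K^{-l}\|h\|_H\lesssim[h],\qquad\|h\|_\infty\lesssim J_T^{1/2}[h]. \tag{14}$$

#### A.3.2 A comparison point

Taking $\mu=1$ and $\mu=\lambda$ in (2) gives $\zeta^2/\lambda\to0$ and $\Lambda\kappa\zeta\to0$. With Assumption 1, this yields $\theta_T\to0$ and $r_T\to0$.

For $\xi\in\mathcal P_T$ with $\|\xi\|_Z\le2\zeta$, let $h_L:=G\xi+\mathcal B$. Then $\kappa|h_L|_\lambda\le2r_T$ and $[h_L]\le4r_T$.

On the ball $[h]\le8r_T$ we have $\|h\|_H\le8(\omega+\zeta)/\sqrt\lambda\to0$. So $\varphi_0+h\in\Theta$ and Lemma A.1 (ii) applies there. The map $h\mapsto h_L-GR(h)$ has Lipschitz constant at most $16\Lambda r_T\le1/2$ in the norm $[\cdot]$, and maps the ball into itself. Its fixed point $\tilde h=\tilde h(\xi)$ satisfies
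$$u(\tilde h)=h_L,\qquad[\tilde h]\le8r_T,\qquad\|\tilde h\|\le2\|h_L\|,\qquad[\tilde h-h_L]\lesssim\theta_T\|h_L\| . \tag{15}$$
By (9), also $\kappa\|F(\tilde h)\|_Z\lesssim r_T$.

The contraction property gives $\|\tilde h(\xi)-\tilde h(\xi')\|_H\le4\|\xi-\xi'\|_Z/\sqrt\lambda$. Since $\zeta/\sqrt\lambda\to0$, the deterministic set $\mathcal G_T:=\{0\}\cup\{\tilde h(\xi):\|\xi\|_Z\le2\zeta\}$ satisfies the entropy condition of Lemma A.3. We work on the resulting event $\Omega_T$, with $\xi=-\hat g(0)$.

#### A.3.3 Localization

Let $\hat h:=\hat\varphi-\varphi_0$. Since $Q_T(\varphi_0)\lesssim\zeta^2$, the inequality $L_T(\hat\varphi)\le L_T(\varphi_0)+T^{-2}$ gives $\|\hat\varphi\|_H^2\le\|\varphi_0\|_H^2+O(\zeta^2/\lambda)$. In particular $\|\hat h\|_H\le C_1-1$.

By (13) with $g=0$, $\|\mathcal E(\hat h)\|_Z\lesssim\zeta$. Hence $\|\Pi F(\hat h)\|_Z^2\le4Q_T(\hat\varphi)+C\zeta^2$, and
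$$\hat h\ \text{ satisfies (10) with }\beta=C\zeta . \tag{16}$$
This step uses only A.1, A.4, $\varphi_0\in\Theta$ and $\zeta^2/\lambda\to0$.

Next, $\|\hat h\|_\infty\le c_0$ on $\Omega_T$ for all large $T$. Otherwise, pick sample points in $\Omega_T$ violating this bound along a subsequence. Along a further subsequence, $\hat h$ converges uniformly and weakly in $H$ to some $h\ne0$. This limit satisfies $\varphi_0+h\in\Theta$ and $\|\varphi_0+h\|_H\le\|\varphi_0\|_H$. By (16), $\Pi F(\hat h)\to0$. Continuity of $F$ in sup norm and A.4 (ii) give $F(h)=0$, contradicting A.3.

Lemma A.2 now yields $\|\hat h\|+\kappa\|F(\hat h)\|_Z\lesssim r_T$.

#### A.3.4 Control of the remainder

By (3), $L_T(\varphi_0+h)=|u(h)-h_L|_\lambda^2+\sum_{i=0}^3N_i(h)+\text{const}$, where
$$N_1:=-\|(I-\Pi)F\|_Z^2,\qquad N_2:=2\langle\Pi F-\xi,\mathcal E\rangle_Z+\|\mathcal E\|_Z^2,\qquad N_3:=\langle\hat g,(\hat\Sigma^{-1}-I)\hat g\rangle_Z .$$
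Let $\Delta$ denote the value at $\hat h$ minus the value at $\tilde h$. Put $D:=\kappa|\Delta u|_\lambda$, $n:=\|h_L\|$ and $c_T:=(\kappa\zeta r_T)^{2/3}$. Definition 1 and $u(\tilde h)=h_L$ imply
$$D^2\le\kappa^2\sum_{i=0}^3|\Delta N_i|+\kappa^2T^{-2}. \tag{17}$$

From $\Delta h=\Delta u-G\Delta R$ we get $[\Delta h]\le2D+C\Lambda r_T[\Delta h]$, so $[\Delta h]\le4D$. The quantity $P$ of Lemma A.1 (ii), for the pair $(\hat h,\tilde h)$, thus satisfies $P\lesssim D\min(r_T,n+D)$.

*(i) Curvature.* We have $\kappa\|R\|_W\lesssim\Lambda r_T^2$ at both points, and $|\langle W\xi,\Delta R\rangle_Z|\le2\zeta\|\Delta R\|_W$. Hence
$$\kappa^2|\Delta N_0|\lesssim(\Lambda^2r_T^2+\kappa^2\eta+\Lambda\kappa\zeta)P\lesssim\theta_TD(n+D).$$

*(ii) Projection.* The identity $F=Au+WR$ gives
$$\kappa\|\Delta F\|_Z\lesssim D,\qquad\kappa\|(I-\Pi)\Delta F\|_Z\lesssim(\varepsilon_T+\theta_T)D,\qquad\kappa\|(I-\Pi)F(\tilde h)\|_Z\lesssim\varepsilon_Tr_T+\theta_Tn .$$
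Therefore
$$\kappa^2|\Delta N_1|\lesssim D(\varepsilon_Tr_T+\theta_Tn)+(\varepsilon_T+\theta_T)^2D^2 .$$

*(iii) Sampling error.* By (13) and (14),
$$\|\Delta\mathcal E\|_Z\lesssim\zeta(D^{1/2}+\sqrt K\zeta),\qquad\|\mathcal E(\tilde h)\|_Z\lesssim\zeta(r_T^{1/2}+\sqrt K\zeta).$$
At both points, $F$, $\xi$, $\mathcal E$ and $\hat g$ have norms $O(r_T/\kappa)$. It follows that
$$\kappa^2(|\Delta N_2|+|\Delta N_3|)\lesssim\kappa r_T\|\Delta\mathcal E\|_Z+\kappa D\|\mathcal E(\tilde h)\|_Z+\sqrt K\zeta\,r_TD .$$
Recall that $\sqrt K\zeta\lesssim\zeta^{2/3}$ and $\zeta\lesssim\kappa\zeta\le r_T\le1$. These bounds give
$$\sqrt K\zeta\lesssim c_T^{1/2},\qquad\sqrt K\zeta\,r_T\lesssim c_T,\qquad\kappa\zeta r_T^{1/2}\le c_T,\qquad\kappa^2T^{-2}\lesssim(\kappa\zeta)^{8/3}\le c_T^2 .$$
So $\kappa^2(|\Delta N_2|+|\Delta N_3|)\lesssim c_T^{3/2}D^{1/2}+c_TD+c_T^2$.

Inserting (i)–(iii) in (17) and absorbing the terms $o(D^2)$, we obtain
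$$D^2\lesssim D(\theta_Tn+e_T)+c_T^{3/2}D^{1/2}+c_T^2 .$$
Hence $D\lesssim\theta_Tn+e_T$. Together with (15), this gives
$$[\hat h-h_L]\lesssim\theta_T\|h_L\|+e_T\qquad\text{on }\Omega_T . \tag{18}$$

#### A.3.5 Proof of Proposition 1

We have $\langle v_x,h\rangle_\lambda=h(x)$ and $\|Av_x\|_Z=\sigma_T(x)$. Thus
$$(G\xi)(x)=\langle Av_x,\xi\rangle_Z=\frac1T\sum_tS_t\,(\Pi Av_x)(Z_t).$$
By (1), $S_t\psi(Z_t)$ has mean zero and variance $\|\psi\|_Z^2$ for every $\psi\in L_Z$. Hence $E\|h_L\|^2\le M_T$ and $E\|\mathcal V_T+\mathcal B\|^2=M_T$.

By (14), $|v_x|_\lambda^2\lesssim\kappa^2J_T$. Therefore
$$E\big[(\mathcal V_T-G\xi)(x)^2\big]=\frac{\|(I-\Pi)Av_x\|_Z^2}T\le\frac{\varepsilon_T^2|v_x|_\lambda^2}T\lesssim\frac{\varepsilon_T^2\kappa^2K}T\le e_T^2 . \tag{19}$$

For every sample, $Q_T(\varphi_0)\le1/(\tau(1-\tau))$ and $\|\xi\|_Z\lesssim\sqrt K$. So $\|\hat h-h_L\|_H^2\lesssim K/\lambda\lesssim T$. The complement of $\Omega_T$ thus contributes $O(T^{-2})=O(e_T^2)$ to $E\|\hat h-h_L\|_\infty^2$.

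Since $\mathcal R_T=(\hat h-h_L)+(G\xi-\mathcal V_T)$, the bounds (4) follow from (14), (18) and (19). Minkowski's inequality then gives (5). ∎

#### A.3.6 Proof of Proposition 2

By (4) and (19), we have $\hat h(x)-\mathcal B(x)=(G\xi)(x)+o_p(\sigma_T(x)/\sqrt T)$ and $\|\Pi Av_x\|_Z/\sigma_T(x)\to1$. So $\sqrt T(G\xi)(x)/\sigma_T(x)$ is a sum of independent centered terms whose total variance tends to one. By A.4 (i), each term is bounded by $C\sqrt{K/T}\to0$. The Lindeberg theorem applies. ∎

### Appendix 4: Proof of Proposition 3

#### A.4.1 Spectral bounds

In a diagonal design A.2 holds, with $\phi_j=p_j/\sqrt{w_j}$ and $\nu_j=\varsigma_j^2/w_j$. Choose $J=J(\lambda)\ge1$ with $\varsigma_J^2\asymp\lambda J^2$. Then $\lambda w_j\lesssim\varsigma_j^2$ for $j<J$, and $\varsigma_j^2\lesssim\lambda w_j$ for $j\ge J$. So
$$\kappa^{-2}=\min_j(\varsigma_j^2+\lambda w_j)\asymp\varsigma_J^2,\qquad J_T\asymp J .$$

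The coefficients of $G\chi$ in the basis $(p_j)$ are $\varsigma_j\chi_j/(\varsigma_j^2+\lambda w_j)$. They are bounded by both $|\chi_j|/\varsigma_j$ and $\kappa|\chi_j|$. Also $W\psi_j=\lambda w_j(\varsigma_j^2+\lambda w_j)^{-1}\psi_j$. Splitting at $J$ and using (7) gives $\Lambda\lesssim J^q$, and hence $\bar\Lambda\lesssim J^{2\max(q,1)-2}$. Consequently, (2) holds if
$$J^{\max(q,1)}\kappa\zeta\to0 . \tag{20}$$

The coefficients of $\mathcal B$ are $b_j=-\lambda w_jd_j/(\varsigma_j^2+\lambda w_j)$. The same split gives
$$TV_T\asymp\sum_{j<J}\varsigma_j^{-2},\qquad b^2\asymp\lambda^2\sum_{j<J}\frac{w_j^2d_j^2}{\varsigma_j^4}+\sum_{j\ge J}d_j^2,$$
$$\kappa^2\omega^2\asymp J^{-2}\Big(\lambda\sum_{j<J}\frac{w_j^2d_j^2}{\varsigma_j^2}+\sum_{j\ge J}w_jd_j^2\Big),$$
$$\kappa^2\eta\lesssim J^{-2}\sup_{\chi\in\Gamma}\sum_{j<J}\frac{w_j|d_j\chi_j|}{\varsigma_j}+J^q\kappa\omega . \tag{21}$$
If $|d_j|\lesssim j^{-s-1/2}$, the Cauchy–Schwarz inequality and (7) bound the part of the last sum over $n\le j<2n$ by $Cn^{2-s+q}$. The first term in (21) is then $O((J^{-2}+J^{q-s})\log J)$.

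Finally, $\inf_j(p_j(x)^2+p_{j+1}(x)^2)>0$ for each $x$. This is clear at the endpoints, and follows elsewhere from $|\sin\pi x|\le|\cos\pi jx|+|\cos\pi(j+1)x|$. Hence $\sigma_T^2(x)/T\gtrsim V_T$ for each fixed $x$.

In what follows, $\preceq$ denotes a bound up to logarithmic factors.

#### A.4.2 Part (i)

The bounds above give
$$\kappa\asymp J^a,\qquad\kappa\omega\preceq J^{-\min(s,a+2)},\qquad\kappa^2\eta\preceq J^{-2}+J^{q-s}. \tag{22}$$
Since $q<\min(s,a+2)$, Assumption 1 holds. Under (8),
$$T\asymp J^{2s+2a+1},\qquad M_T\asymp V_T\asymp J^{-2s},\qquad\kappa\zeta\preceq J^{-s+k/2},\qquad\varepsilon_T\lesssim J^{-k(a+1)} .$$
So A.4 (iv) holds. Condition (20) holds if $k<2(s-\max(q,1))$, and A.4 (iii) holds if $4(1+k)<2s+2a+1$. Each stated choice of $k$ meets both inequalities.

If $s\le a+2$, then $r_T\preceq J^{-s+k/2}$ and
$$e_T\preceq J^{-s-k(a+1/2)}+J^{-(4s-2k)/3}.$$
Thus $e_T=o(J^{-s})$ for $0<k<s/2$.

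If $a+2<s<2a+2$ and $k=1$, then $r_T\preceq J^{-a-2}+J^{1/2-s}$. This gives $\varepsilon_Tr_T=o(J^{-s})$ and $\kappa\zeta r_T=o(J^{-3s/2})$. In both cases Proposition 1 yields (5).

For the last claim, let $k=1/3$. Since $a>1$ and $s>13/6$, the bound on $e_T$ gives $e_T=o(J^{-s-1/2})$. Since $s>q+2/3$ and $\theta_T\preceq J^{-2}+J^{q-s+1/6}$, we have $\theta_T=o(J^{-1/2})$. Proposition 2 applies.

#### A.4.3 Parts (ii) and (iii)

Here $J\asymp\log T$, $V_T\asymp e^{2\alpha J}/T$ and $\kappa^2\zeta^2\preceq V_T\lesssim T^{\gamma_2-1}$. Moreover, $\varepsilon_T$ vanishes faster than any power of $T$. So (20) and A.4 hold.

In (ii), we have $b\asymp e^{-2\alpha\delta J}$, $\kappa\omega\preceq\lambda^{\min(\delta,1/2)}$ and, by (21), $\kappa^2\eta\lesssim J^{-2}$. So Assumption 1 holds and $\theta_T\lesssim J^{-2}$. Next,
$$\kappa\zeta r_T\preceq V_T+V_T^{1/2}b+T^{-1/2},\qquad\text{so}\qquad e_T^2\preceq M_T^{4/3}+T^{-2/3}.$$
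Now $M_T$ is bounded by a negative power of $T$, while $M_T\gtrsim T^{-2\delta/(1+2\delta)}$ with $2\delta/(1+2\delta)<2/3$. Therefore $e_T^2/M_T$ is bounded by a negative power of $T$. This gives (5), and also $J_T(\theta_T^2M_T+e_T^2)=o(M_T)$. If $b^2=O(V_T)$, then $M_T\lesssim\sigma_T^2(x)/T$ and (6) follows.

In (iii), $b\asymp\kappa\omega\asymp J^{-s}$, so Assumption 1 holds for $s>q$. Here $M_T\asymp J^{-2s}$, while $e_T$ is bounded by a negative power of $T$. This gives (5). ∎

### Appendix 5: Proof of Proposition 4

Let $\iota(x,u):=x+\rho(u-\tau)x(1-x)$, an increasing bijection of $[0,1]$ in $x$. Set $\varrho_0:=1$ and $u:=\tau+y-\varphi_0(x)$. Then
$$f(x,y|z)=1\{0\le u\le1\}\,\nabla_x\iota(x,u)\sum_{j\ge0}\varrho_j\,p_j(\iota(x,u))\,p_j(z).$$
Since $\sum_jj\varrho_j<\infty$, A.1 holds for $\rho_0<\min(\tau,1-\tau)$. Setting $u=\tau$ gives $Ap_j=\varrho_jp_j$. So the design is diagonal, and A.2 and A.4 (i)–(ii) hold. Differentiating in $u$ gives $|\chi_j|\lesssim(1+j)\varrho_j$, which implies (7) with $q=3/2$.

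For identification, let $F(h)=0$ and $\|\varphi_0+h\|_H\le\|\varphi_0\|_H$. Suppose that $n:=\|h\|_\infty=|h(x_0)|>0$. The operator $E[\,\cdot\mid Z]$ is injective on square integrable functions of $X^*$, and $U$ is independent of $(X^*,Z)$. Hence
$$P[U-\tau\le h(X)\mid X^*]=\tau\quad\text{a.s.} \tag{23}$$

We claim that $h$ has a zero within distance $|\rho|n/4$ of $x_0$. If not, $h$ has constant sign and is bounded away from zero on a slightly larger interval. Since $|X-X^*|\le|\rho||U-\tau|/4$, the variable $X$ lies in that interval whenever $X^*$ is close to $x_0$ and $|U-\tau|\le n$. If the sign is positive, the event in (23) then contains $\{U\le\tau+\epsilon\}$ for some $\epsilon>0$. If it is negative, the event is contained in $\{U\le\tau-\epsilon\}$. Both contradict (23).

By the claim and the Cauchy–Schwarz inequality, $\|\nabla h\|^2\ge4n/|\rho|$. On the other hand,
$$\|h\|_H^2\le2|\langle\varphi_0,h\rangle_H|\le2\sqrt2\,n\sum_jw_j|d_j| .$$
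These bounds are incompatible when $|\rho|\sum_jw_j|d_j|<\sqrt2$.

For the last assertion, let $h$ be as above with $\|h\|_\infty\le c_0$. Lemma A.2 with $\Pi=I$ and $\beta=0$ gives $\|h\|\le C\kappa\omega$ for all small $\lambda$. By Assumption 1, $h=0$. ∎

### Appendix 6: Proof of Proposition 5

#### A.6.1 The designs

Let $Z$ be uniform on $[0,1]$, and let $\mathcal P_T$ be spanned by $p_0,\dots,p_{K-1}$. Put
$$\varphi_0:=c\sum_{j\ge1}j^{-s-1/2}p_j,\qquad\chi^\circ:=\sum_{j\in\{1,2,4,\dots\}}j^{q-a}p_j,\qquad\Theta:=\{\varphi\in H:\|\varphi\|_\infty\le1\}.$$
Let $n(v):=v$ for $|v|\le2$, $n(v):=-\mathrm{sign}(v)$ for $2<|v|\le4$, and $n(v):=0$ otherwise. Fix $L\ge4/\min(\tau,1-\tau)$.

Set $Y=\varphi_0(X)+V$. Given $Z=z$, let $(X,V)$ have density
$$\frac1L\Big[1+c\sum_{j\ge1}j^{-a}p_j(x)p_j(z)+c\,n(v)\varpi(x)\chi^\circ(z)\Big]$$
on $[0,1]\times[-\tau L,(1-\tau)L]$. We take $\varpi=1$ in (a) and $\varpi(x)=\cos\pi x$ in (b).

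For small $c>0$, this is a bounded positive density and $\|\varphi_0\|_\infty<1$. Restriction (1) holds because $n$ integrates to zero on each half-line. In (b), integration over $x$ shows that $V$ is independent of $Z$.

The design is diagonal with $\varsigma_j\asymp j^{-a}$, and A.1 holds with $\rho_0=1$. The set $\Gamma$ consists of the functions $(c/L)\varpi(x)\chi^\circ$, so (7) holds with order $q$. For $\varphi_0+h\in\Theta$,
$$F(h)=Ah+\Upsilon(h)\chi^\circ,\qquad\Upsilon(h):=\frac c{2L}\int\varpi h^2 .$$
The function $\chi^\circ$ is not in the range of $A$, since a preimage would have unbounded coefficients. So $F(h)=0$ forces $\Upsilon(h)=0$ and then $h=0$. This gives A.3.

#### A.6.2 Failure of the expansion

Take $k$ small enough that A.4 (iii) holds and $k<2\min(s-1,q-s)$. Then $\zeta^2/\lambda\to0$, so (16) holds on the event $\Omega_T$ of Lemma A.3 with $\mathcal G_T=\{0\}$. The bounds (22) and $M_T\asymp J^{-2s}$ did not use $s>q$ and remain valid.

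We have $\|\chi^\circ\|_W\gtrsim J^{q-a}$ and $\|(I-\Pi)\chi^\circ\|_Z\lesssim K^{q-a}=o(\|\chi^\circ\|_W)$. Write $\Upsilon=\Upsilon(\hat h)$ and $u=u(\hat h)$. By (9),
$$\|F(\hat h)\|_Z^2+\lambda\|\hat h\|_H^2=|u|_\lambda^2+\Upsilon^2\|\chi^\circ\|_W^2 .$$
The quantity $\|(I-\Pi)F(\hat h)\|_Z^2\le2\varepsilon_T^2\lambda\|\hat h\|_H^2+2\Upsilon^2\|(I-\Pi)\chi^\circ\|_Z^2$ is a vanishing fraction of this sum. Hence (16) and (9) give
$$|u|_\lambda^2+\Upsilon^2\|\chi^\circ\|_W^2\lesssim\zeta^2+\omega|u|_\lambda+\eta|\Upsilon| .$$
Using (22), we deduce
$$|\Upsilon|\,\|\chi^\circ\|_W\lesssim\zeta+\omega+\eta/\|\chi^\circ\|_W\preceq J^{-a-s+k/2}.$$
So $|\Upsilon|\preceq J^{-s-q+k/2}$ on $\Omega_T$. Since $k<2(q-s)$ and $\|\hat h\|_\infty\le2$ for every sample,
$$E\Big|\int\varpi\hat h^2\Big|=o(M_T). \tag{24}$$
For $\varpi=1$, this proves (a).

For (b), note that $\int\cos(\pi x)p_j(x)^2dx=0$ for every $j$. Thus $\int\varpi\sigma_T^2=0$. Since $b_0=0$ and the other coefficients $b_j$ share one sign,
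$$E\int\varpi(\mathcal V_T+\mathcal B)^2=\int\varpi\mathcal B^2=\sum_{j\ge1}b_jb_{j+1}\gtrsim J^{-2s}\asymp M_T .$$
If $E\|\mathcal R_T\|^2=o(M_T)$ along a subsequence, the Cauchy–Schwarz inequality would give $E\int\varpi\hat h^2\gtrsim M_T$ along it. This contradicts (24). ∎
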